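# A Short Proof of Learning to Stabilize Noisy LTI Systems on a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Zhang, Nakahira and Qu that the algorithm LTS₀-N stabilizes an unknown noisy linear system with $n$ states, $m$ inputs and $k$ unstable modes, without a transient exponential in $n$. We give a short, elementary proof for the same algorithm. Its only probabilistic step is a union bound over $k$ scalars, and it uses no eigenvector or spectral-radius perturbation theorem. We bound the state by $\exp(O(k\log k+m-\log\mathrm{gap}))$, which is the original bound without its $\log(n-k)$ term. The printed statement needs two corrections, both implicit in its original proof, and we give a counterexample for each. The corrected statement presupposes that the last stage of the algorithm finds a well-conditioned gain. We also show that a different last stage, using the same trajectory, attains the bound without that proviso and without the condition $|\lambda_1||\lambda_{k+1}|<1$.

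## 1 Introduction

An unstable plant keeps growing while a learner identifies it. If identification takes a number of steps proportional to the state dimension $n$, the state becomes exponentially large in $n$, and in the worst case this is unavoidable [2]. Hu, Wierman and Qu [4] showed that a noiseless plant can be stabilized by learning only its $k$ unstable modes. Zhang, Nakahira and Qu [8, Theorem 4.2] extended the approach to noisy plants through the algorithm LTS₀-N.

Their analysis fills six appendices. It imports a Gram matrix estimate for explosive processes from [5], applies the Davis–Kahan theorem, aligns the learned basis with a true one, and ends with a perturbation bound for the spectral radius of a block matrix. We therefore ask: *can the guarantee be read directly from the state recursion?*

There are two difficulties. The first is to show that one noisy trajectory is large in all $k$ unstable directions. We run the unstable modes backward in time, where they are stable, and find that the last $k$ states already suffice. The second is to keep the errors of $m$ successive input experiments from accumulating. We group these errors by time lag and sum a geometric series.

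**Contribution.** We prove the guarantee for the unchanged algorithm (Theorem 4.2). The complete proof is in Appendices A–D and uses only textbook linear algebra.

Read literally, the statement in [8] is false. We adopt two conventions from its proof:

- The noise assumption concerns the actual unstable modal coordinates.
- The condition number of the weight matrix chosen in Stage 4 counts among the design constants.

Section 6 shows that neither can simply be dropped. In particular, it exhibits an under-actuated plant satisfying all the printed hypotheses that LTS₀-N cannot stabilize. Theorem 4.3 obtains the claimed conclusion for such plants too, by changing only Stage 4.

**Related Work.** Our argument draws on three lines of work.

*Learning the unstable subspace.* The state decomposition and $\tau$-hop control come from [4], as does the use of $k$ consecutive states in the noiseless case. The algorithm, the Vandermonde quantity $\mathrm{gap}$, and the least-squares formula that we rederive come from [8]. Toso, Ye and Anderson [6] adapt the Davis–Kahan analysis to the left unstable subspace under a different sampling model. They caution that feedback on the right unstable subspace can fail, and Example 6.2 is an explicit instance.

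*System identification.* Rescaling an explosive trajectory and applying anti-concentration is the method of [3, 5]. We use the idea but none of their estimates. Our subspace bound is an elementary one-sided case of Wedin's argument [7].

*Robust control.* Both of our stability proofs are small-gain arguments. The paper [9] suggests that small gain underlies the condition $|\lambda_1||\lambda_{k+1}|<1$, and it extracts the unstable dynamics from late impulse-response coefficients, as we do in Theorem 4.3. Subtracting the response of the stable modes from a measurement is the idea of Balas's residual mode filter [1].

## 2 Problem Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $X^*$ for the transpose, and $\sigma_k(X)$ for the $k$-th largest singular value. For $\bar U\succ0$ we put $\|y\|_{\bar U}=(y^*\bar Uy)^{1/2}$ and use the same symbol for the induced matrix norm.

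The plant is
$$x_{t+1}=Ax_t+Bu_t+\eta_t,\qquad x_0=0,\qquad \|\eta_t\|\le C,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $(A,B)$ is controllable and unknown. The learner observes one trajectory and chooses its inputs. As in [8], the number $k$ of unstable eigenvalues is known, and the tuning parameters may depend on the constants of the problem.

**Definition 2.1 (Stabilizing controller).** A controller is *stabilizing* if, in closed loop, $\limsup_{t\to\infty}\|x_t\|$ has a finite bound valid for all noise sequences with $\|\eta_t\|\le C$.

## 3 Preliminaries

### 3.1 Decomposition of the State Space

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$ in order of decreasing modulus, with $|\lambda_k|>1>|\lambda_{k+1}|$. Let $E_u$ and $E_s$ be the unstable and stable invariant subspaces. Choose an orthonormal basis $P_1\in\mathbb R^{n\times k}$ of $E_u$, and set
$$\Pi_1=P_1P_1^*,\qquad \Pi_2=I-\Pi_1,\qquad M_1=P_1^*AP_1.$$
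Define $R_1\in\mathbb R^{k\times n}$ by $R_1P_1=I$ and $R_1E_s=0$. Invariance gives $\Pi_2A\Pi_1=0$ and $R_1A=M_1R_1$.

Fix rates $a>|\lambda_1|$, $b\in(|\lambda_{k+1}|,1)$ and $g\in(1,|\lambda_k|)$. When $|\lambda_1||\lambda_{k+1}|<1$, choose them with $ab<1$. By Gelfand's formula, there is $\zeta\ge1$ such that for all $t\ge0$,
$$\|A^t\|\le\zeta a^t,\qquad \|\Pi_2A^t\|\le\zeta b^t,\qquad \|M_1^{-t}R_1\|\le\zeta g^{-t}.\tag{1}$$
Taking inputs at negative times to be zero, every trajectory satisfies
$$\Pi_2x_t=\sum_{\ell\ge1}\Pi_2A^{\ell-1}Bu_{t-\ell}+\nu_t,\qquad \|\nu_t\|\le\frac{\zeta C}{1-b}.\tag{2}$$

### 3.2 $\tau$-hop Control

A $\tau$-hop controller applies $u_t=Kx_t$ at every $\tau$-th step and zero otherwise. Sampled at those steps, the closed loop has the matrix
$$L=A^\tau+A^{\tau-1}BK\tag{3}$$
and a bounded disturbance. The controller is therefore stabilizing if $L$ is a strict contraction in some norm. It is not stabilizing if $L$ has an eigenvalue outside the closed unit disc.

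## 4 Main Results

### 4.1 Algorithm

The last stage of LTS₀-N lets the user choose a gain for the learned model. The following definition records the constants attached to that choice in [8].

**Definition 4.1.** Let $\mathcal U<1$. A matrix $K$ is a *$(\mathcal K,\mathcal U,\kappa)$-gain* for a pair $(F,G)$ if $\|K\|\le\mathcal K$ and $\|F+GK\|_{\bar U}\le\mathcal U$ for some $\bar U$ with $I\preceq\bar U\preceq\kappa I$.

**Algorithm 1 (LTS₀-N [8]).** The parameters are $T,\tau,\alpha,\gamma,\epsilon,\delta$.

- **Stage 1.** Apply zero input until $x_{T+1}$ is observed. Let $\hat P$ consist of the top $k$ left singular vectors of $D=[x_1,\dots,x_T]$, and put $\hat\Pi=\hat P\hat P^*$.

- **Stage 2.** Let $\hat M$ minimize $\sum_{t=0}^T\|\hat P^*x_{t+1}-M\hat P^*x_t\|^2$ over $M\in\mathbb R^{k\times k}$.

- **Stage 3.** For $i=1,\dots,m$, wait with zero input until the first time $t=t_i$ at which
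$$\|(I-\hat\Pi)x_t\|<(1-\epsilon)\gamma\|x_t\|\quad\text{and}\quad C<\delta\|x_t\|.\tag{4}$$
Put $r_i=\|x_{t_i}\|$. Apply the probe $u_{t_i}=\alpha r_ie_i$, then zero input until $x_{t_i+\tau}$ is observed. For $1\le j\le\tau$, define $\hat B_j$ by its columns
$$\hat B_je_i=\frac{\hat P^*x_{t_i+j}-\hat M^j\hat P^*x_{t_i}}{\alpha r_i}.$$

- **Stage 4.** Choose a $(\mathcal K,\mathcal U,\kappa)$-gain $\hat K$ for $(\hat M^\tau,\hat B_\tau)$. Return the $\tau$-hop controller with $K=\hat K\hat P^*$.

The matrices $\hat B_j$ with $j<\tau$ are needed only for Theorem 4.3.

### 4.2 Stability Guarantee

**Assumption 1 (Spectrum).** The eigenvalues satisfy $|\lambda_1|>\dots>|\lambda_k|>1>|\lambda_{k+1}|>\dots>|\lambda_n|$.

Since $A$ is real and the moduli are distinct, all eigenvalues are real. Let $w_i$ be a real unit vector with $w_i^*A=\lambda_iw_i^*$.

**Assumption 2 (Noise).** For all $i\le k$ and $t\ge1$, the variable $\big|\sum_{j=1}^t\lambda_i^{-j}w_i^*\eta_{j-1}\big|$ has a density bounded by $C_z$.

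Up to normalization, this is Assumption 2 of [8] with $R_1$ in place of $P_1^*$. The two agree when $E_u\perp E_s$. The proof in [8, Appendix B] identifies these sums with the rescaled unstable coordinates of $x_t$, which in general requires $R_1$.

The *system constants* are $C,C_z,\|A\|,\|B\|,a,b,g,\zeta$ and the failure probability $\theta$. Here $\zeta$ collects the Gelfand constants and the angle between $E_u$ and $E_s$, which [8, Appendix F] also treats as constants. The symbols $\lesssim$ and $O(\cdot)$ hide system constants only, unless a subscript or the text says otherwise. For matrices, $O(\cdot)$ refers to the operator norm. Finally, put
$$\mathrm{gap}=\prod_{i\ne j,\ i,j\le k}|\lambda_i^{-1}-\lambda_j^{-1}|.$$
Bounds involving $\log\mathrm{gap}$ are understood up to an additive constant.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and let $|\lambda_1||\lambda_{k+1}|<1$. There is a constant $c_0$, depending only on the system constants, with the following property. Fix $\mathcal K,\mathcal U,\kappa$ and any $\tau$ such that*
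$$c_0\sqrt\kappa\,(1+\mathcal K)(ab)^\tau\le1-\mathcal U.\tag{5}$$
*Then there are parameters*
$$\alpha=\gamma=\Theta(1),\qquad \epsilon=\delta=\Theta(m^{-1/2}),\qquad T=O(k\log k+\log m-\log\mathrm{gap})\tag{6}$$
*for which the following holds with probability at least $1-\theta$. Stages 1–3 terminate, throughout them*
$$\|x_t\|\le\exp\big(O(k\log k+m-\log\mathrm{gap})\big),\tag{7}$$
*and every controller that Stage 4 can return is stabilizing. The implied constants depend only on the system constants and $\tau$.*

The least $\tau$ satisfying (5) depends only on the system constants and $\mathcal K,\mathcal U,\kappa$. Thus $\tau=O(1)$, and (6) and (7) imply the bounds claimed in [8]. The statement there lists $\mathcal K$ and $\mathcal U$ as constants, and its proof absorbs $\kappa$ into the constant for $\delta$.

Theorem 4.2 does not assert that a gain compatible with (5) exists. One exists whenever $R_1B$ has rank $k$ (Remark E.1), but for an under-actuated plant there may be none (Example 6.2). The following replacement for Stage 4 always succeeds.

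**Stage 4′.** Given $h\le\tau$, put $\hat G=\hat M^{1-h}\hat B_h$ and $\hat H_j=\hat B_j-\hat M^{j-1}\hat G$ for $1\le j\le h$. Choose a $(2\mathcal K,\frac{1+\mathcal U}2,2\kappa)$-gain $\hat K$ for $(\hat M,\hat G)$. At every subsequent step, apply
$$u_t=\hat K\Big(\hat P^*x_t-\sum_{j=1}^h\hat H_ju_{t-j}\Big).$$

The pair $(M_1,R_1B)$ is controllable, because $M_1^jR_1B=R_1A^jB$ and $R_1$ is onto. It therefore has a $(\mathcal K,\mathcal U,\kappa)$-gain for some constants determined by the plant alone.

**Theorem 4.3.** *Let Assumptions 1 and 2 hold, and take $\mathcal K,\mathcal U,\kappa$ as just described. There are $h,\tau=O(1)$ and parameters (6) such that, with probability at least $1-\theta$, Stages 1–3 terminate and satisfy (7), Stage 4′ can be carried out, and every controller it can return is stabilizing. The implied constants depend only on the system constants and $\mathcal K,\mathcal U,\kappa$.*

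## 5 Proof Outline

**Proof Structure.** There are four steps. Only the first involves probability. The others hold on the event it provides, for every noise sequence bounded by $C$.

**Overview of Step 1.** In modal coordinates, the last $k$ columns of $D$ form a Vandermonde matrix with exponentially large row scalings, up to a bounded error. This gives the following lemma, proved in Appendix A.

**Lemma 5.1.** *For every $N\ge1$ there is $T=O(k\log k+\log N-\log\mathrm{gap})$ such that, with probability at least $1-\theta$, we have $\sigma_k(D)\ge N\sqrt T$, and $\|x_t\|\to\infty$ if no input is ever applied.*

**Overview of Step 2.** Both $\hat P$ and $\hat M$ arise from multiplying the data by one matrix of norm $1/\sigma_k(D)$. Appendix B uses this to treat Stages 1 and 2 together.

**Proposition 5.2.** *Let $0<\epsilon<1$ and $N=1+\zeta C/((1-b)\epsilon)$. On the event of Lemma 5.1, $\|\hat\Pi-\Pi_1\|\le\epsilon$, $\|\hat M\|\le\|A\|+1$, and for every $j\ge1$,*
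$$\hat P^*A^j-\hat M^j\hat P^*=\hat P^*A^j\Pi_2+O_j(\epsilon).\tag{8}$$

**Overview of Step 3.** A small probe cannot stop the unstable component from growing, so the probe sizes increase. Earlier probes then disturb later ones by a geometric series that does not depend on $m$. The proof is in Appendix C.

**Proposition 5.3.** *There is $\gamma_0>0$, depending only on the system constants, with the following property. Let $\alpha=\gamma=\gamma_0$, $\epsilon=\delta\le\gamma/4$ and $g^\tau\ge2\zeta$. On the event of Proposition 5.2, Stage 3 terminates, and until then*
$$\|x_t\|\le e^{O(\tau m)}(a^T+\delta^{-1}).\tag{9}$$
*Moreover, for $1\le j\le\tau$,*
$$\hat B_j=\hat P^*A^{j-1}B+O(a^jb^\tau)+O_\tau(\sqrt m\,\delta).\tag{10}$$

It matters that $\gamma$ stays constant. The growth bound for each probe contains a factor $1/\gamma$, so taking $\gamma\le\delta$, as in [8, Appendix E], would put $m\log m$ in the exponent.

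**Overview of Step 4.** Over one hop, the complement of the learned subspace feeds into that subspace with gain $O(a^\tau)$. The gain in the opposite direction is of order $b^\tau$. Since $ab<1$, a weighted sum of the norms of the two components contracts. Appendix D carries this out.

## 6 Examples

These examples show why the printed statement needs correction. The proofs do not use them.

**Example 6.1 (The noise assumption).** Let
$$A=\begin{bmatrix}2&1\\0&1/4\end{bmatrix},\qquad B=e_2,\qquad \eta_t=\xi_t\begin{bmatrix}4\\-7\end{bmatrix},$$
where the $\xi_t$ are independent and uniform on $[-1,1]$. The pair is controllable, and $P_1^*\eta_t=4\xi_t$ satisfies the density assumption as printed in [8]. However, $\eta_t\in E_s$. The open-loop state therefore stays in $E_s$ and has norm at most $4C/3$. For $\delta\le3/4$, test (4) is never passed and no controller is returned.

**Example 6.2 (The design constants).** Let
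$$A=\begin{bmatrix}4&0&1\\0&3&1\\0&0&1/5\end{bmatrix},\qquad B=Ae_3,$$
and let the $\eta_t$ be independent and uniform on $[-1,1]^2\times\{0\}\subset E_u$. Both versions of Assumption 2 hold, and $|\lambda_1||\lambda_3|=4/5$. None of the left eigenvectors $(1,0,\frac5{19})$, $(0,1,\frac5{14})$, $(0,0,1)$ annihilates $B$, so the pair is controllable.

For every $T\ge2$, the columns of $D$ almost surely span $E_u$, so $\hat P^*e_3=0$. By (3),
$$\det L=\det(A^\tau)\det(I+e_3\hat K\hat P^*)=(12/5)^\tau(1+\hat K\hat P^*e_3)=(12/5)^\tau>1.$$
Thus no choice of $\tau$ and $\hat K$ is stabilizing.

Bounds on $\mathcal K$ and $\mathcal U$ alone do not exclude this plant. Its exact reduced pair is $(\operatorname{diag}(\mu_1,\mu_2),p)$, where $\mu_i=\lambda_i^\tau$ and $p_i=e_i^*A^\tau e_3\ge\lambda_i^{\tau-1}$. The gain with entries $-\mu_i^2/(p_i(\mu_i-\mu_{3-i}))$ has norm below $20$ and makes the reduced closed loop nilpotent. A nilpotent matrix has arbitrarily small norm for a suitable weight. Hence $\mathcal K=20$ and $\mathcal U=1/2$ are attainable for every $\tau$, for this pair and all sufficiently accurate estimates of it. It is $\kappa$ that grows with $\tau$.

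## Appendix A. Proof of Lemma 5.1

In open loop, $w_i^*x_{t+1}=\lambda_iw_i^*x_t+w_i^*\eta_t$. Thus $\lambda_i^{-T}w_i^*x_T$ is the sum in Assumption 2. By a union bound, with probability at least $1-\theta$,
$$|w_i^*x_T|\ge\frac{\theta g^T}{kC_z}\qquad\text{for all }i\le k.\tag{11}$$
Solving the same recursion backward gives, for $s\le t$ and $i\le k$,
$$|w_i^*x_s-\lambda_i^{s-t}w_i^*x_t|\le C\sum_{\ell\ge1}g^{-\ell}=:C'.\tag{12}$$

Let $W$ have rows $w_1^*,\dots,w_k^*$, and let $\Lambda=(\lambda_i^{-j})_{1\le i\le k,\,0\le j<k}$. For $T\ge k$, inequality (12) says that
$$W[x_T,x_{T-1},\dots,x_{T-k+1}]=\operatorname{diag}(Wx_T)\,\Lambda+E,\qquad\|E\|\le kC'.$$
The Vandermonde formula gives $|\det\Lambda|=\sqrt{\mathrm{gap}}$. The entries of $\Lambda$ have modulus at most one, so $\|\Lambda\|\le k$ and $\sigma_k(\Lambda)\ge\sqrt{\mathrm{gap}}/k^{k-1}$. Since $\|W\|\le\sqrt k$, and deleting columns cannot increase $\sigma_k$,
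$$\sqrt k\,\sigma_k(D)\ge\frac{\theta\sqrt{\mathrm{gap}}}{C_zk^k}\,g^T-kC'.$$

Take $T=\lceil c(1+k\log k+\log N+|\log\mathrm{gap}|)\rceil$ with $c$ a large constant. Because $\sqrt T\lesssim g^{T/2}$, the right side is then at least $N\sqrt{kT}$. The bound in (11) also exceeds $C'$. So if the loop stays open, (12) gives
$$\|x_t\|\ge g^{t-T}(|w_1^*x_T|-C')\to\infty.$$

Finally, $|\log\mathrm{gap}|\le4-\log\mathrm{gap}$. Indeed, replacing the monomials in $\det\Lambda$ by monic Chebyshev polynomials and applying Hadamard's inequality gives $\mathrm{gap}\le k^k2^{-(k-1)(k-2)}<7$. ∎

## Appendix B. Proof of Proposition 5.2

Let $\Sigma$ be the diagonal matrix of the top $k$ singular values of $D$, let $V$ hold the corresponding right singular vectors, and put $\Phi=V\Sigma^{-1}$. Then $\|\Phi\|\le1/(N\sqrt T)$, and $\Phi$ is the pseudoinverse of $\hat P^*D=\Sigma V^*$. The term $t=0$ in Stage 2 does not depend on $M$. With $\Xi=[\eta_1,\dots,\eta_T]$, we therefore have
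$$\hat P=D\Phi,\qquad \hat M=\hat P^*(AD+\Xi)\Phi=\hat P^*A\hat P+\hat P^*\Xi\Phi.$$

By (2), the columns of $\Pi_2D$ have norm at most $\zeta C/(1-b)$, and so do those of $\Xi$. Hence $\|\Pi_2\hat P\|\le\epsilon$ and $\|\Xi\Phi\|\le\epsilon$. This bounds $\|\hat M\|$. Since the orthogonal projectors $\hat\Pi$ and $\Pi_1$ have equal rank, it also gives $\|\hat\Pi-\Pi_1\|=\|\Pi_2\hat P\|\le\epsilon$.

Using $\Pi_2A\Pi_1=0$, we get
$$\|A\hat P-\hat P\hat M\|\le\|(I-\hat\Pi)A\hat\Pi\|+\epsilon\le(2\|A\|+1)\epsilon.$$
Telescoping yields $A^j\hat P-\hat P\hat M^j=O_j(\epsilon)$. Now (8) follows from the identity
$$\hat P^*A^j-\hat M^j\hat P^*=\hat P^*A^j(I-\hat\Pi)+\hat P^*(A^j\hat P-\hat P\hat M^j)\hat P^*.\qquad∎$$

## Appendix C. Proof of Proposition 5.3

**The probes increase.** From time $t_i$ until the next probe, for $\ell\ge1$,
$$M_1^{-\ell}R_1x_{t_i+\ell}=P_1^*x_{t_i}+R_1\Pi_2x_{t_i}+\alpha r_iM_1^{-1}R_1Be_i+\sum_{j=1}^\ell M_1^{-j}R_1\eta_{t_i+j-1}.$$
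Test (4) gives $\|\Pi_2x_{t_i}\|\le2\gamma r_i$ and $C\le\gamma r_i$. By (1), the right side has norm at least $(1-c_1\gamma)r_i$, where
$$c_1=2+2\zeta+\zeta\|B\|+\zeta/(g-1).$$
Set $\gamma_0=1/(2c_1)$. Applying (1) to the left side gives
$$\|x_{t_i+\ell}\|\ge\frac{g^\ell}{2\zeta}\,r_i.\tag{13}$$
Probes are at least $\tau$ steps apart and $g^\tau\ge2\zeta$, so $r_1\le r_2\le\cdots$.

**Termination and the state bound.** Put $t_0=T+1$ and $Z_i=\max\{C/\delta,\ \max_{t\le t_i}\|x_t\|\}$. We have $(1-\epsilon)\gamma-\epsilon\ge\gamma/2$. So if (4) fails at a time $t$ during the wait for $t_{i+1}$, then
$$\|x_t\|\le\max\{C/\delta,\ 2\|\Pi_2x_t\|/\gamma\}\lesssim Z_i.$$
The last step uses (2), since all inputs so far have norm at most $Z_i$. An endless wait would thus keep the state bounded. This contradicts Lemma 5.1 if $i=0$, and (13) if $i\ge1$.

Put $t_{m+1}=t_m+\tau$. Each time in $(t_i,t_{i+1}]$ is either within $\tau$ steps of $t_i$ or one step after a failed test. Hence $Z_{i+1}\lesssim a^\tau Z_i$. Since $Z_0\lesssim a^T+\delta^{-1}$, this proves (9).

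**The estimate of $\hat B_j$.** Let $X=[x_{t_1}/r_1,\dots,x_{t_m}/r_m]$, so that $\|X\|\le\sqrt m$. Expand $x_{t_i+j}$ in the definition of $\hat B_j$. Using $C/r_i<\delta$ for the noise, and then (8), we obtain
$$\begin{aligned}\alpha(\hat B_j-\hat P^*A^{j-1}B)&=(\hat P^*A^j-\hat M^j\hat P^*)X+O_\tau(\sqrt m\,\delta)\\&=\hat P^*A^j\Pi_2X+O_\tau(\sqrt m\,\delta).\end{aligned}$$
By (2),
$$\Pi_2X=\alpha\sum_{\ell\ge\tau}\Pi_2A^{\ell-1}BS_\ell+O(\sqrt m\,\delta),\qquad (S_\ell)_{pi}=\begin{cases}r_p/r_i&\text{if }t_i-t_p=\ell,\\0&\text{otherwise.}\end{cases}$$
Each row and each column of the $m\times m$ matrix $S_\ell$ has at most one nonzero entry. That entry is at most one, because the probes increase. Thus $\|S_\ell\|\le1$, and the sum is $O(b^\tau)$ by (1). Since $\|A^j\|\le\zeta a^j$, this proves (10). ∎

## Appendix D. Proof of Main Theorem

We prove Theorem 4.2. For $c_0$ large, (5) forces $g^\tau\ge2\zeta$. Take $\alpha=\gamma=\gamma_0$ and $\epsilon=\delta=c_\tau/\sqrt m$, where $c_\tau\le\gamma/4$ is small in terms of $\tau$ and the system constants. Take $T$ from Lemma 5.1, with $N$ as in Proposition 5.2. These parameters satisfy (6), and Proposition 5.3 gives termination and (7).

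For $c_\tau$ small enough, (8), (10) and (1), together with $\|\hat\Pi-\Pi_1\|\le\epsilon$, give
$$\|\hat P^*A^\tau\hat P-\hat M^\tau\|\lesssim(ab)^\tau,\qquad \|\hat P^*A^{\tau-1}B-\hat B_\tau\|\lesssim(ab)^\tau,\qquad \|(I-\hat\Pi)A^{\tau-1}\|\lesssim b^\tau.$$
The constants here do not depend on $\tau$.

Let $\hat K$ be any gain allowed in Stage 4, with weight $\bar U$, so that $L=A^{\tau-1}(A+B\hat K\hat P^*)$. Write $x=\hat Py+s$, where $y=\hat P^*x$ and $s=(I-\hat\Pi)x$. Then
$$\hat P^*Lx=(\hat P^*A^\tau\hat P+\hat P^*A^{\tau-1}B\hat K)\,y+\hat P^*A^\tau s.$$
Consequently, for some $c\lesssim1$,
$$\begin{aligned}\|\hat P^*Lx\|_{\bar U}&\le\big(\mathcal U+c\sqrt\kappa(1+\mathcal K)(ab)^\tau\big)\|y\|_{\bar U}+\sqrt\kappa\,\zeta a^\tau\|s\|,\\ \|(I-\hat\Pi)Lx\|&\le c(1+\mathcal K)b^\tau\|x\|.\end{aligned}$$

Define the norm $\mathcal V(x)=\|y\|_{\bar U}+2\sqrt\kappa\,\zeta a^\tau\|s\|$, which satisfies $\mathcal V(x)\ge\|x\|$. Adding the two inequalities with these weights gives
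$$\mathcal V(Lx)\le\Big(\max\{\mathcal U,\tfrac12\}+c(1+2\zeta)\sqrt\kappa(1+\mathcal K)(ab)^\tau\Big)\mathcal V(x).$$
We have $\max\{\mathcal U,\frac12\}\le1-\frac12(1-\mathcal U)$. By (5), the factor is therefore less than one once $c_0>2c(1+2\zeta)$. So $L$ is a strict contraction, and the controller is stabilizing. ∎

## Appendix E. Proof of Theorem 4.3

In this proof, constants may also depend on $\mathcal K,\mathcal U,\kappa$. Choose the parameters as in Appendix D, with $h$, $\tau$ and $c_\tau$ to be fixed below. Appendices A–C never use $ab<1$, so termination and (7) follow as before.

**An exact reduced model.** Let $Q=\hat P^*P_1$, whose singular values lie in $[\sqrt{1-\epsilon^2},1]$. Let $\Pi_s=I-P_1R_1$. Since $\Pi_s=\Pi_s\Pi_2$, we have $\|\Pi_sA^j\|\lesssim b^j$. Put
$$z_t=QR_1x_t,\qquad M=QM_1Q^{-1},\qquad G=QR_1B,\qquad H_j=\hat P^*\Pi_sA^{j-1}B.$$
From $R_1A=M_1R_1$ and $\hat P^*=QR_1+\hat P^*\Pi_s$, we get
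$$z_{t+1}=Mz_t+Gu_t+O(1),\qquad \hat P^*x_t=z_t+\sum_{j\ge1}H_ju_{t-j}+O(1),\tag{14}$$
and also $\hat P^*A^{j-1}B=M^{j-1}G+H_j$.

**The model is learned accurately.** Set $\hat H_j=0$ for $j>h$, and let
$$\mathcal E=\|\hat M-M\|+\|\hat G-G\|+\sum_{j\ge1}\|\hat H_j-H_j\|.$$
Multiplying (8) for $j=1$ on the right by $P_1Q^{-1}$ gives $\hat M-M=O(\epsilon)$. By (1), $\|M^{-\ell}\|\lesssim g^{-\ell}$. In particular, $\hat M$ has a bounded inverse when $\epsilon$ is small.

If Stage 4′ were computed from $M$ and $\hat P^*A^{j-1}B$, it would produce $G+M^{1-h}H_h$ and $H_j-M^{j-h}H_h$. These errors, together with the tail $\sum_{j>h}\|H_j\|$, sum to $O(b^h)$. Substituting the actual estimates and using (10), we obtain
$$\mathcal E\le O(b^h)+O_h(b^\tau)+O_\tau(c_\tau).$$
Choose $h$ large, then $\tau\ge h$ large, then $c_\tau$ small. This makes $\mathcal E$ smaller than any prescribed constant.

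**A gain exists.** Let $K_0$, with weight $\bar U_0$, be a $(\mathcal K,\mathcal U,\kappa)$-gain for $(M_1,R_1B)$. Then $K_0Q^{-1}$, with weight $(Q^{-1})^*\bar U_0Q^{-1}$, is a $(2\mathcal K,\mathcal U,2\kappa)$-gain for $(M,G)$. It is allowed in Stage 4′ as soon as $\sqrt{2\kappa}(1+2\mathcal K)\mathcal E\le(1-\mathcal U)/2$.

**Every allowed gain stabilizes.** Let the controller start at time $t_*$, and put $Y_t=\max_{s\le t}(\|z_s\|+\|u_s\|)$. For $t\ge t_*$, (14) gives
$$u_t=\hat Kz_t+O(\mathcal EY_t+1),\qquad z_{t+1}=(\hat M+\hat G\hat K)z_t+O(\mathcal EY_t+1).$$
The norms of the powers of $\hat M+\hat G\hat K$ sum to at most $2\sqrt{2\kappa}/(1-\mathcal U)$. Hence
$$Y_t\le c\,\mathcal EY_t+c(1+Y_{t_*}),$$
where $c$ does not depend on $h$ or $\tau$. Once $\mathcal E\le1/(2c)$, the sequences $z_t$ and $u_t$ are uniformly bounded. So is $x_t=P_1Q^{-1}z_t+\Pi_sx_t$, because $\sum_j\|\Pi_sA^j\|<\infty$. ∎

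**Remark E.1 (Feasibility of the original Stage 4).** Suppose that $ab<1$ and $\sigma=\sigma_k(R_1B)>0$. Taking $h=\tau$ above and using (10) gives
$$\hat G=G+O((ab)^\tau)+O_\tau(c_\tau).$$
So $\sigma_k(\hat G)\ge\sigma/2$ for large $\tau$ and small $c_\tau$. The gain $\hat K=-\hat G^\dagger\hat M$, with $\dagger$ the pseudoinverse, satisfies $\hat M^\tau+\hat B_\tau\hat K=0$. It is therefore a $(2(\|A\|+1)/\sigma,\,0,\,1)$-gain. These constants do not depend on $\tau$, so (5) holds for large $\tau$.
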